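# The Exact Order of Price Amplification on Affine Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far one equilibrium price on an affine multicommodity network with $n$ nodes can move when every no-trade price moves by at most one. Let the number of commodities be fixed and at least two. Let the node matrices be uniformly bounded and uniformly positive definite, and let each link matrix lie within a fixed relative distance $\varepsilon\in(0,1)$ of a positive multiple of the identity. The worst case then has exact order
$$\frac{\sqrt n}{(\ln n)^{\beta}},\qquad \beta=\log_3\frac{1+\sqrt{1-\varepsilon^2}}{\varepsilon}.$$
The lower bound needs only two commodities, identity node matrices, and one link matrix. For diagonal link matrices and symmetric node matrices with a given spectral range, we find the exact exponent of $n$, which is less than $1/2$.

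**Key words.** Economic equilibria, linear complementarity, maximum principle, multicommodity networks, sensitivity.

**Contents.** 1. Introduction. 2. The model. 3. A linear formulation. 4. The main results. 5. Proofs. References.

## 1. Introduction

Asmuth, Eaves and Peterson [1] proved that equilibria exist on a large class of affine transshipment networks, extending the quadratic programming treatment of Takayama and Judge [11]. Their three theorems rest on one lemma, which splits the quadratic form of the complementarity problem into node terms and link terms. We ask for the strongest quantitative version of this theory: by what factor can trade amplify a disturbance of supply and demand?

With one commodity there is no amplification. Comparative statics of this kind go back to Samuelson [10]; see also Granot and Veinott [6]. With several commodities, the lemma of [1] gives a Euclidean Lipschitz estimate, of the type that Dafermos and Nagurney [4] proved for strongly monotone models. For an individual price among $n$ markets of comparable size, this allows a factor of order $\sqrt n$. General perturbation bounds for complementarity problems, such as [2], involve constants that depend on the whole matrix. We know of no earlier result that determines the growth in $n$.

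One might expect weak interaction between commodities to produce little amplification. We show that arbitrarily weak interaction in transport already produces the exponent $1/2$. The Euclidean estimate can nevertheless be improved, by exactly one power $(\ln n)^\beta$. When commodities interact only in symmetric markets, amplification stays bounded below an explicit threshold and grows like a smaller power of $n$ above it.

The closest analogues concern elliptic systems, where the maximum principle also fails [5] and $L^r$ estimates partly replace it [3, 9]. The power test functions in the proof of Theorem 3 come from that subject. The construction for Theorem 2 uses the maximal efficiency of two linearly coupled flows, found by Kedem and Caplan [8], and the parallel-series arrangement of a thermopile. The new elements are a cascade in which successive price levels are cubes of one another, and a matching test function adapted to the gaps between prices.

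Section 2 describes the model, and Section 3 reduces the question to linear equations. Section 4 states the results, which Section 5 proves.

## 2. The model

A network has $n\ge2$ nodes $i$, finitely many directed links $s$, and $k$ commodities $c$. As in [1], parallel links are allowed and loops are not. The links leaving and entering $i$ form the sets $i{\to}$ and ${\to}i$. Link $s$ has tail $s^-$ and head $s^+$.

The data are $k\times k$ matrices $A_i,A^s$ and vectors $a_i,a^s$. Shipments $z^s\in\mathbb R^k$ determine net exports, prices and slacks by
$$q_i=\sum_{i\to}z^s-\sum_{\to i}z^s,\qquad p_i=A_iq_i+a_i,\qquad w^s=p_{s^-}+A^sz^s+a^s-p_{s^+}.$$
Thus $a_i$ is the price vector of node $i$ in the absence of trade. An *equilibrium* is a solution of
$$z\ge0,\qquad w\ge0,\qquad \langle z,w\rangle=0. \tag{1}$$

We assume throughout that each $A_i$ is positive definite, each $A^s$ is positive semi-definite, and each $a^s\ge0$. Symmetry is assumed only where stated.

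Under these assumptions an equilibrium exists for every $a=(a_i)$, by [1, Theorem 3]. Writing $w=Mz+v$, the lemma of [1] states that
$$\langle z,Mz\rangle=\sum_s\langle z^s,A^sz^s\rangle+\sum_i\langle q_i,A_iq_i\rangle .$$
The difference of two equilibria satisfies $\langle\Delta z,M\Delta z\rangle\le0$, so $\Delta q=0$. The equilibrium prices $p(a)=(p_i)$ are therefore unique.

The *amplification* of the network is
$$\Gamma=\sup_{a\ne a'}\frac{\|p(a)-p(a')\|_\infty}{\|a-a'\|_\infty},$$
with all other data held fixed. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the corresponding matrix norm.

Node $i$ is called *$\kappa$-regular* if
$$\langle q,A_iq\rangle\ge|q|^2\ \text{ for all }q,\qquad \|A_i\|\le\kappa .$$
Link $s$ is called *$\varepsilon$-coupled* if
$$\|A^s-\gamma_sI\|\le\varepsilon\gamma_s\quad\text{for some }\gamma_s>0 .$$
The scales $\gamma_s$ are unrestricted. For a symmetric positive definite $A^s$, this says that its condition number is at most $(1+\varepsilon)/(1-\varepsilon)$.

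## 3. A linear formulation

Choose for each link a set $S_s$ of *active* commodities. A *response* consists of vectors $x_i,y_i,J^s\in\mathbb R^k$, with $J^s$ zero outside $S_s$, such that
$$(x_{s^-}-x_{s^+})_c=(A^sJ^s)_c\quad\text{for each link }s\text{ and each }c\in S_s, \tag{2a}$$
$$A_i^{-1}(x_i-y_i)+\sum_{i\to}J^s-\sum_{\to i}J^s=0\quad\text{for each node }i. \tag{2b}$$
Here $y$ is the change in $a$, $x$ is the change in $p$, and $-J$ is the change in $z$. We call $J$ the *current* and $x_{ic}$ a *level*. Node $i$ *absorbs* the current $A_i^{-1}(x_i-y_i)$.

Responses govern $\Gamma$ in both directions.

**(A)** *If every response, for every choice of active sets, satisfies $\|x\|_\infty\le K\|y\|_\infty$, then $\Gamma\le K$.*

Consider the segment from $a$ to $a'$. For fixed active sets, take those of its points that admit an equilibrium with $w^{sc}=0$ on $S_s$ and $z^{sc}=0$ off $S_s$. They form a projection of a polyhedron, hence a closed subsegment. Finitely many such subsegments cover the segment. On each of them the difference of two such equilibria is a response. Adding the resulting bounds proves (A).

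**(B)** *Given a response with $y\neq0$, one can orient the links and choose positive vectors $a^s$ so that $\Gamma\ge\|x\|_\infty/\|y\|_\infty$. This ratio is attained near an equilibrium with positive prices.*

Reversing a link and negating its current preserves (2). So direct every link toward its higher-numbered node. Put $p_{ic}=1+i/n$, and put $z^{sc}=\zeta$ on $S_s$ and $z^{sc}=0$ elsewhere. Define $a_i=p_i-A_iq_i$. On $S_s$ choose $a^{sc}$ to make $w^{sc}=0$, and elsewhere put $a^{sc}=2$.

For small $\zeta>0$, all $a_i$, all $a^s$, and all inactive slacks are positive. Adding a small multiple of $(y,x,-J)$ to $(a,p,z)$ therefore preserves (1). This proves (B).

## 4. The main results

The following statement summarizes the classical estimates.

**Theorem 0** (cf. [4, 6, 10]). If $k=1$, then $\Gamma\le1$. For any $k$, if all nodes are $\kappa$-regular, then $\Gamma\le(\kappa+1)\sqrt{kn}$.

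For $0<\varepsilon<1$, define $\rho\in(0,1)$ and $\beta>0$ by
$$\varepsilon=\frac{2\rho}{1+\rho^2},\qquad 3^{\beta}=\frac1\rho=\frac{1+\sqrt{1-\varepsilon^2}}{\varepsilon}. \tag{3}$$

**Theorem 1.** If every node is $\kappa$-regular, and every link is $\varepsilon$-coupled or has a diagonal matrix, then
$$\Gamma\le K\frac{\sqrt n}{(\ln n)^\beta},$$
where $K$ depends only on $k$, $\kappa$ and $\varepsilon$.

**Theorem 2.** For each $\varepsilon\in(0,1)$ there is $K'>0$ with the following property. For every sufficiently large $n$, some two-commodity network with at most $n$ nodes and at most $n$ links has
$$A_i=I\ \text{ for all } i,\qquad A^s=\begin{pmatrix}1&\varepsilon\\ \varepsilon&1\end{pmatrix}\ \text{ for all } s,\qquad \Gamma\ge K'\frac{\sqrt n}{(\ln n)^\beta}.$$

Inactive commodities can be added to this example. Hence Theorem 1 is sharp up to a constant factor for all $k\ge2$, $\kappa\ge1$ and $\varepsilon\in(0,1)$.

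To treat transport without interaction, define for $r\ge2$
$$\chi_k(r)=\min_{\xi\in\mathbb R^k\setminus\{0\}}\frac{\sum_c|\xi_c|^r}{\big(\sum_c\xi_c^2\big)^{1/2}\big(\sum_c|\xi_c|^{2r-2}\big)^{1/2}} .$$
For $k\ge2$, this function decreases continuously and strictly from $1$ toward $1/\sqrt k$, as shown in Section 5.

**Theorem 3.** Fix $k\ge2$ and $\kappa\ge1$, and put $\eta=(\kappa-1)/(\kappa+1)$. Let $\Gamma_n$ be the supremum of $\Gamma$ over networks with at most $n$ nodes, diagonal link matrices, and symmetric node matrices with eigenvalues in $[1,\kappa]$.

(i) If $\eta<1/\sqrt k$, then $\Gamma_n=O(1)$. If $\eta=1/\sqrt k$, then $\Gamma_n=n^{o(1)}$.

(ii) If $\eta>1/\sqrt k$, and $r>2$ solves $\chi_k(r)=\eta$, then $\Gamma_n=n^{1/r+o(1)}$.

As an example, $\varepsilon=3/5$ gives $\rho=1/3$, and the worst case is $\Theta(\sqrt n/\ln n)$. For two commodities, the threshold in Theorem 3 is $\kappa=3+2\sqrt2$.

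Complementarity is essential to Theorem 2. If both commodities were active on every link, their sum and difference would satisfy separate one-commodity equations. Every response would then have $\|x\|_\infty\le2\|y\|_\infty$.

## 5. Proofs

The upper bounds use a nonlinear form of the lemma of [1]. A function $\varphi:\mathbb R\to\mathbb R$ is applied to vectors componentwise.

**Lemma 1.** Every response satisfies
$$\sum_i\big\langle A_i^{-1}(x_i-y_i),\varphi(x_i)\big\rangle+\sum_s\big\langle J^s,\varphi(x_{s^-})-\varphi(x_{s^+})\big\rangle=0. \tag{4}$$
If $\varphi$ is nondecreasing and $A^s$ is diagonal, the term of link $s$ is nonnegative.

*Proof.* Take the inner product of (2b) with $\varphi(x_i)$ and sum over $i$. For a diagonal link, (2a) gives $J^s_c(x_{s^-}-x_{s^+})_c\ge0$ for each $c$. q.e.d.

The lower bounds use the next lemma. Suppose $x$ and $J$ satisfy (2a). The *defect* $R_i$ is the left side of (2b) with $y_i=0$.

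**Lemma 2.** Suppose $R_{ic}=0$ whenever $|x_{ic}|>\alpha$, where $\alpha>0$. By adding $\sum_{i,c}\lceil|R_{ic}|/\alpha\rceil$ leaves, one can extend $(x,J)$ to a response with $\|y\|_\infty\le3\alpha$. Each leaf has node matrix $I$, and its link may have any positive definite matrix with unit diagonal.

*Proof.* For each $R_{ic}\ne0$, attach $N=\lceil|R_{ic}|/\alpha\rceil$ leaves to $i$, with only $c$ active. Let each send the current $R_{ic}/N$ to $i$. In commodity $c$, give each leaf $x=x_{ic}+R_{ic}/N$ and $y=x_{ic}+2R_{ic}/N$. Set its other levels, and all other components of $y$, to zero. Then (2) holds. q.e.d.

We also use Kantorovich's inequality [7], in the following form. If $D$ is symmetric positive definite with condition number at most $\lambda$, then
$$\angle(g,Dg)\le\arcsin\frac{\lambda-1}{\lambda+1}\qquad(g\ne0). \tag{5}$$
Equality holds for some $g$ when the condition number equals $\lambda$.

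### Proof of Theorem 0

For $k=1$, let $\varphi(\xi)=\operatorname{sign}\xi$ when $|\xi|\ge\|x\|_\infty$, and $\varphi(\xi)=0$ otherwise. Lemma 1 gives a node with $\|x\|_\infty=|x_i|\le|y_i|$.

In general, take $\varphi(\xi)=\xi$ and put $g_i=A_i^{-1}(x_i-y_i)$. Then (4) gives $\sum_i\langle g_i,A_ig_i+y_i\rangle\le0$. Hence $|g|\le|y|$ and $|x|\le(\kappa+1)|y|$. Both claims follow from (A). q.e.d.

### Proof of Theorem 1

All implied constants depend only on $k,\kappa,\varepsilon$. Put $\mu=\rho^{-2}=3^{2\beta}$. By (3),
$$\arcsin\varepsilon+\arcsin\frac{\mu-1}{\mu+1}=\frac\pi2. \tag{6}$$

*Step 1: normalization.* For small $h>0$ write $u=\ln(1/h)$, and define
$$F(h)=h^2u^{-2\beta},\qquad \sigma(h)=u^{-2\beta}\big(1-u^{-1/2}\big),$$
with $F(0)=\sigma(0)=0$. Fix a constant $h_0>0$ so small that all estimates below that require large $u$ hold for $h\le2h_0$. In this range $F$ and $\sigma$ increase with $h$, and $F\le1$.

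Since $|d\ln\sigma/du|=O(1/u)$, dividing $h$ by a bounded power of $u$ changes $\sigma(h)$ by a factor $1-O(\ln u/u)$. Moreover,
$$\frac{\sigma(h)}{\sigma(h^3)}=\mu\,\frac{1-u^{-1/2}}{1-(3u)^{-1/2}}\le\mu\Big(1-\frac1{3\sqrt u}\Big). \tag{7}$$

Take a response with $x\ne0$. By continuity it can be scaled so that
$$\|x\|_\infty\le h_0,\qquad\sum_{i,c}F(|x_{ic}|)=F(h_0). \tag{8}$$
At most $1/F(h)$ levels then have modulus at least $h$. By (A), it suffices to prove
$$\|y\|_\infty=\Omega\big(n^{-1/2}(\ln n)^\beta\big).$$

*Step 2: the test function.* Call $0$ and the numbers $\pm x_{ic}$ *marks*. They divide $[-\|x\|_\infty,\|x\|_\infty]$ into *cells*. Let $\ell(\xi)$ be the length of the cell containing $\xi$. Define an odd increasing function on this interval by
$$\varphi(0)=0,\qquad\varphi'(\xi)=\sigma\big(\min\{\ell(\xi),|\xi|^3\}\big).$$
Let $d$ be the secant slope of $\varphi$ between two marks at distance $h=e^{-u}$. We claim that
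$$\Big(1-O\Big(\frac{\ln u}u\Big)\Big)\sigma(h^3)\le d\le\sigma(h),\qquad\text{and}\quad d\le\sigma(h^3)\ \text{ if one mark is }0. \tag{9}$$

The upper bounds hold because $\ell(\xi)\le h$ between the marks, and $|\xi|\le h$ there if one mark is $0$.

For the lower bound, first discard the points with $|\xi|\le h/u$. They have measure at most $2h/u$. Each cell meeting $\{|\xi|>h/u\}$ has its outer endpoint in that set. The number of these cells is therefore at most
$$2/F(h/u)=2h^{-2}u^2(u+\ln u)^{2\beta}\le h^{-2}u^{2\beta+3}.$$
Discard those shorter than $h^3u^{-2\beta-4}$. Their total length is at most $h/u$. At each remaining point $\varphi'\ge\sigma(h^3u^{-2\beta-4})$. Thus
$$d\ge(1-3/u)\,\sigma(h^3u^{-2\beta-4}),$$
which proves (9).

*Step 3: every link term in (4) is nonnegative.* Lemma 1 covers diagonal links. Consider an $\varepsilon$-coupled link with current $J\ne0$, and restrict all vectors to its active set. Put $g=x_{s^-}-x_{s^+}$. By (2a), $|g-\gamma_sJ|\le\varepsilon\gamma_s|J|$. Hence $g\ne0$ and $\angle(J,g)\le\arcsin\varepsilon$.

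Let $h=\|g\|_\infty=e^{-u}$ and $\mu'=\mu\big(1-1/(4\sqrt u)\big)$. Write component $c$ of $\varphi(x_{s^-})-\varphi(x_{s^+})$ as $d_cg_c$, where $0\le d_c\le\sigma(h)$. If $|g_c|\ge h/u$, then (9) and (7) give
$$d_c\ge\big(1-O(\ln u/u)\big)\sigma(h^3)\ge\sigma(h)/\mu'.$$
Let $D$ be the diagonal matrix with entry $d_c$ for these components and $\sigma(h)$ for the others. Its condition number is at most $\mu'$, and
$$\varphi(x_{s^-})-\varphi(x_{s^+})=Dg+e,\qquad|e|\le\sqrt k\,\sigma(h)h/u,\qquad|Dg|\ge\sigma(h)h/\mu .$$

By (5), (6) and the triangle inequality for angles, $\angle(J,Dg)\le\pi/2-\Omega(u^{-1/2})$. Consequently
$$\langle J,Dg+e\rangle\ge|J|\,\sigma(h)\,h\,\big(\Omega(u^{-1/2})-\sqrt k/u\big)\ge0 .$$

*Step 4: the node terms.* Put $h_i=\|x_i\|_\infty$, and consider a node with $h_i=h=e^{-u}>0$. Apply (9) to the marks $0$ and $x_{ic}$, again separating the components smaller than $h/u$. This gives
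$$|\varphi(x_i)-\sigma(h^3)x_i|=O\big(\sigma(h^3)\,h\ln u/u\big),\qquad\|\varphi(x_i)\|_\infty\le\sigma(h^3)h.$$
Regularity implies $\|A_i^{-1}\|\le1$ and $\langle A_i^{-1}x_i,x_i\rangle\ge h^2/\kappa^2$. Therefore
$$\big\langle A_i^{-1}(x_i-y_i),\varphi(x_i)\big\rangle\ge\sigma(h^3)\,h\Big(\frac h{2\kappa^2}-k\|y\|_\infty\Big).$$

Put $\tau=4k\kappa^2\|y\|_\infty$. By (4) and Step 3,
$$\sum_i\sigma(h_i^3)h_i^2\le\frac\tau2\sum_i\sigma(h_i^3)h_i .$$
In particular $\tau>0$. If $\tau>\min\{h_0,n^{-1/4}\}$, the required bound already holds. Otherwise, split the right side according to whether $h_i>\tau$, to obtain
$$\sum_i\sigma(h_i^3)h_i^2\le n\,\sigma(\tau^3)\tau^2 .$$

The quantity $\mu\,\sigma(h^3)h^2$ lies between $F(h)/2$ and $F(h)$. Also $\sum_iF(h_i)\ge F(h_0)/k$ by (8). Hence $F(\tau)\ge F(h_0)/(2kn)$. Since $\ln(1/\tau)\ge\frac14\ln n$, we conclude that $\tau^2=\Omega\big((\ln n)^{2\beta}/n\big)$. q.e.d.

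### Proof of Theorem 2

One commodity will flow in parallel through many links and raise the level of the other in series. The commodities then exchange roles. Raising a level from $V'$ to $V$ takes about $V/V'$ nodes, each absorbing power (level times current) about $V^2$. This cost stays bounded when $V'=V^3$. Each such stage multiplies the required power by about $\rho^{-2}$.

*Step 1: two kinds of edge.* Let $A$ be the link matrix in the statement. At first we allow edges with matrix $A/\nu$, for any real *weight* $\nu>0$. An edge of integer weight $\nu$ is equivalent to $\nu$ parallel links with matrix $A$.

A *wire* is an edge with one active commodity. It can carry any positive current down any positive drop in level; its weight is the current divided by the drop.

A *coupler* joins a lower node $P$ to an upper node $Q$ and has both commodities active. The *driven* commodity has current $J>0$ from $P$ to $Q$. The *driving* commodity has current $J/\rho$ from $Q$ to $P$. By (3),
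$$A\begin{pmatrix}1\\-\rho\end{pmatrix}=(1-\varepsilon\rho)\begin{pmatrix}1\\ \rho\end{pmatrix}.$$
So (2a) holds if $x_Q-x_P$ equals $D>0$ in the driving commodity and $\rho D$ in the driven commodity, and the weight is $(1-\varepsilon\rho)J/(\rho D)$. Either commodity can drive the other.

*Step 2: the levels.* Let $b\le1/3$ be a small positive constant, chosen in Step 5. Until that choice, implied constants depend only on $\varepsilon$ and not on $b$.

Given $0<\alpha\le b^3$, choose $L\ge1$ and $V_0,\dots,V_L$ with
$$b^3<V_0\le b,\qquad V_{j+1}=V_j^3,\qquad V_L=\alpha .$$
Let $c_0,c_1,\dots$ alternate between the two commodities. Create a ground node $G$ with both levels zero. Create hubs $H_0,\dots,H_L$, where $H_j$ has level $V_j$ in $c_j$ and level zero in the other commodity.

For $0\le j<L$, stage $j$ uses $c_{j+1}$ to drive $c_j$. Its parameters are
$$\delta=\delta_j=2^{j-L-2}\le\tfrac18,\qquad D=(1-2\delta)V_{j+1},$$
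$$m=\Big\lceil\frac{V_j}{(1-\delta)\rho D}\Big\rceil,\qquad\omega=\frac{m\rho D-V_j}{m+1}.$$
We have $m\ge9$ and $\delta m\rho D\le m\rho D-V_j\le(1+\delta m)\rho D$. Together with $(1-\delta)^{-1}(1-2\delta)^{-1}\le1+5\delta$, this gives
$$\tfrac12\delta\rho D\le\omega\le\tfrac12\rho D,\qquad mV_j^2\le\rho^{-1}(1+5\delta+V_j^2). \tag{10}$$

The stage has new nodes $P_l,Q_l$ for $1\le l\le m$, with a coupler joining each pair.

In the driving commodity, every $Q_l$ has level $(1-\delta)V_{j+1}$ and every $P_l$ has level $\delta V_{j+1}$. Wires for this commodity run from $H_{j+1}$ to each $Q_l$, and from each $P_l$ to $G$.

In the driven commodity, $m+1$ wires complete the path
$$G,\ P_1,\ Q_1,\ P_2,\ Q_2,\ \dots,\ P_m,\ Q_m,\ H_j .$$
Along this path the level falls by $\omega$ on each wire and rises by $\rho D$ on each coupler. By the definition of $\omega$, it ends at $V_j$.

By (10), the interior levels on the path are at most $2V_j$. All are nonnegative except that of $P_1$, and the levels of $P_1$ and $Q_1$ have nonnegative sum.

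*Step 3: the currents.* Since $A_i=I$, a node has zero defect when it absorbs current equal to its level. Let $C_j$ be the current of $c_j$ that $H_j$ must receive, beginning with $C_0=V_0$.

On each edge of the path in stage $j$, let the driven current be $C_j$ plus the sum of the levels of the later interior nodes. It lies in $[C_j,\,C_j+4mV_j]$. Let $J_l$ be its value on coupler $l$. Give the wire from $H_{j+1}$ to $Q_l$ the current $J_l/\rho+(1-\delta)V_{j+1}$. Give the driving wire from $P_l$ to $G$ the current $J_l/\rho-\delta V_{j+1}$. Finally, put
$$C_{j+1}=V_{j+1}+\sum_{l=1}^m\big(J_l/\rho+(1-\delta)V_{j+1}\big).$$

All these currents are positive, since $J_l\ge C_j\ge V_j$. Step 1 therefore supplies weights for which (2a) holds. The only nonzero defects are at $G$ and $H_L$, whose levels are at most $\alpha$.

*Step 4: the size.* Put $W_j=V_jC_j$. By (10) and $V_{j+1}=V_j^3$,
$$
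\begin{aligned}
W_{j+1}&\le(m+1)V_{j+1}^2+\rho^{-1}(mV_j^2)\,(W_j+4mV_j^2)\\
&\le\rho^{-2}(1+5\delta_j+V_j^2)\,W_j+O(1).
\end{aligned}
$$
The sums $\sum\delta_j$ and $\sum V_j^2$ are bounded, and $\rho<1$. Hence $W_j=O(\rho^{-2j})$.

Stage $j$ has $4m+1=O(V_j^{-2})$ edges, each with current $O(\rho^{-2j}/V_j)$. Its currents thus sum to $O(\rho^{-2j}/V_{j+1})$. Every active level difference in the stage is $\Omega(\delta_jV_{j+1})$, so its total weight is
$$O\big(\rho^{-2j}\delta_j^{-1}V_{j+1}^{-2}\big).$$

Put $\Lambda=\rho^{-2L}\alpha^{-2}$. Since $V_{j+1}\ge9^{L-1-j}\alpha$, the total weight of all stages is $O(\Lambda)$. So are their numbers of nodes and edges. The defects at $G$ and $H_L$ are $O(\rho^{-2L}/\alpha)$. Lemma 2 adds $O(\Lambda)$ leaves, on edges of weight one, and gives a response with $\|y\|_\infty\le3\alpha$.

*Step 5: integer weights.* For an edge $e$ with active set $S$, let $g$ be the difference of its end levels restricted to $S$. Define the positive semi-definite quadratic form
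$$E_e(x)=\langle g,(A_{SS})^{-1}g\rangle .$$
Eliminating the currents turns (2) into $(I+\mathcal L)x=y$, where $\mathcal L$ is the symmetric matrix of $\sum_e\nu_eE_e$.

Replace each weight by $\hat\nu_e=\lceil\nu_e\rceil$, and keep $y$. Let $x+f$ be the new solution. Only stage edges change, and their weights change by less than one. Subtracting the two systems and taking the inner product with $f$ gives
$$|f|^2+\sum_e\hat\nu_eE_e(f)\le\sum_{\text{stage edges}}\sqrt{E_e(x)E_e(f)}\le\sum_{\text{stage edges}}\Big(E_e(f)+\tfrac14E_e(x)\Big).$$
Now $\hat\nu_e\ge1$, and $E_e(x)=O(V_{j+1}^2)$ in stage $j$. Therefore
$$|f|^2=O\Big(\sum_jV_j^{-2}V_{j+1}^2\Big)=O(V_0^4).$$

Choose $b$ so small that this implies $|f|\le V_0/2$. The new level of $H_0$ in $c_0$ is then at least $b^3/2$. Replace each edge by parallel links and apply (B). The resulting network has $O(\Lambda)$ nodes and links, and
$$\Gamma\ge b^3/(6\alpha).$$

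Finally, $3^L=\ln(1/\alpha)/\ln(1/V_0)\le\ln(1/\alpha)$, so
$$\Lambda\le\alpha^{-2}\big(\ln(1/\alpha)\big)^{2\beta}.$$
Take $\alpha$ to be a sufficiently large constant times $n^{-1/2}(\ln n)^\beta$. For large $n$, the network then has at most $n$ nodes and at most $n$ links. q.e.d.

### Proof of Theorem 3

*Step 1: the function $\chi_k$.* Put $\varphi_r(\xi)=\operatorname{sign}(\xi)|\xi|^{r-1}$. The quotient defining $\chi_k$ is $\cos\angle(\xi,\varphi_r(\xi))$. It is jointly continuous in $r$ and in $\xi$ on the unit sphere, so $\chi_k$ is continuous.

The function $\Psi(r)=\ln\sum_c|\xi_c|^r$ is convex. The logarithm of the quotient has derivative $\Psi'(r)-\Psi'(2r-2)\le0$. For $r>2$ this inequality is strict unless the nonzero $|\xi_c|$ are all equal. In that case the quotient is $1$, so $\xi$ is not a minimizer. Thus $\chi_k$ strictly decreases.

If $m$ components of $\xi$ have maximal modulus, the quotient tends to $\sqrt m\,\|\xi\|_\infty/|\xi|$ as $r\to\infty$. The infimum of these limits is $1/\sqrt k$.

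*Step 2: upper bounds.* Suppose $\chi_k(r')>\eta$. By (5),
$$\angle\big(A_i^{-1}x_i,\varphi_{r'}(x_i)\big)\le\arcsin\eta+\arccos\chi_k(r')<\pi/2 .$$
Lemma 1 gives $\sum_i|x_i|^{r'}=O\big(\|y\|_\infty\sum_i|x_i|^{r'-1}\big)$. Hölder's inequality and (A) yield $\Gamma_n=O(n^{1/r'})$. This proves the upper bounds when $\eta\ge1/\sqrt k$. Also $\Gamma_n\ge1$, as a network without links shows.

If $\eta<1/\sqrt k$, use the step function $\varphi$ from the proof of Theorem 0. Whenever $\varphi(x_i)\ne0$, we have $\cos\angle(x_i,\varphi(x_i))\ge1/\sqrt k>\eta$. The corresponding node term is at least $\Omega(\|x\|_\infty)-O(\|y\|_\infty)$. One such term must be nonpositive, so $\Gamma_n=O(1)$.

*Step 3: the lower bound in (ii).* Choose a minimizer $\xi\ge0$ for $\chi_k(r)$ with $\|\xi\|_\infty=1$, and put $\psi=\varphi_r(\xi)$. Let $g=\xi-\lambda\psi$ be orthogonal to $\psi$. Then $\lambda>0$ and $\angle(\xi,g)=\arcsin\eta$.

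Since $g_c=\xi_c(1-\lambda\xi_c^{r-2})$ and $\sum_cg_c\psi_c=0$, both signs occur among the $g_c$. There are also numbers $0<\xi_-<\xi_+$ such that
$$g_c>0\ \Rightarrow\ \xi_c\le\xi_-,\qquad\qquad g_c<0\ \Rightarrow\ \xi_c\ge\xi_+ .$$
By the equality case of (5), some symmetric $B$ with eigenvalues in $[1/\kappa,1]$ maps $\xi$ to a positive multiple of $g$. Rescale $g$ so that $B\xi=g$.

Let $l_0$ be a large integer constant, and put $h_l=l^{-1/r}$ and $\alpha=h_N$. For each $l_0\le l\le N$, create a node with matrix $B^{-1}$ and levels $h_l\xi$. Add its copies under all cyclic shifts of the commodities. In any one commodity, each pair $(l,c)$ now gives a node with level $h_l\xi_c$ and absorption $h_lg_c$.

We claim that, for every $T>\alpha$, the nodes of level at least $T$ have total absorption at most zero. Put $\theta=T/h_{l_0}$. If $\theta>\xi_-$, none of them has positive absorption. Otherwise, comparing sums with integrals shows that the total is
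$$\frac r{r-1}\,l_0^{1-1/r}\sum_cg_c\max\{(\xi_c/\theta)^{r-1}-1,\,0\},$$
up to an error of at most $\sum_c|g_c|$. By orthogonality, the displayed sum over $c$ equals
$$-\sum_cg_c\psi_c\max\{\theta,\xi_c\}^{1-r}\le-\big(\xi_-^{1-r}-\xi_+^{1-r}\big)\sum_{g_c>0}g_c\psi_c<0 .$$
This bound is independent of $\theta$. The claim follows when $l_0$ is large enough.

For each commodity, process the nodes of level greater than $\alpha$ in decreasing order of level, taking negative absorptions first in a tie. By the claim, each positive absorption can be supplied from the unused negative absorption of earlier nodes. Send the remaining supply to a ground node with matrix $I$ and levels zero.

Realize each transfer by a link with one active commodity and matrix $\gamma I$, where $\gamma\ge0$ is the drop divided by the current. Defects remain only at levels at most $\alpha$. There are $O(N)$ of them, and their moduli sum to $O(\sum_lh_l)=O(N\alpha)$.

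Lemma 2 and (B) now give a network with $O(N)$ nodes and $\Gamma\ge h_{l_0}/(3\alpha)=\Omega(N^{1/r})$. q.e.d.
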